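# Optimal for the Money It Spends: Welfare Maximization with an Estimated Budget

Claude

*Autonomous unpublished manuscript*

**Abstract.** When program costs are estimated, no statistical rule is in general both uniformly within budget and uniformly welfare-efficient (Sun, 2025). I ask whether a rule can instead be optimal for what it spends. The selected policy must be affordable, and within $\epsilon$ of optimal, under some budget at most $\eta$ below the true one. With bounded benefit and cost scores and a policy class of finite VC-dimension $v$, both tolerances can vanish uniformly. For linear eligibility scores in two or more covariates, the smallest attainable $\epsilon$ has order $\min\{1,\sqrt{v/n}/\eta\}$. For $d\ge2$ group-specific income thresholds with nonnegative cost scores, it has order $\min\{1,1/(\eta\sqrt n)+\sqrt{d/(n\eta)}\}$. The rates are for a fixed per capita budget of at most one eighth of the bound on cost scores. Setting $\epsilon=\eta$ gives $(v/n)^{1/4}$ and $n^{-1/4}+(d/n)^{1/3}$. A retuned trade-off rule attains the first. For income thresholds, no nonrandom tuning of its linear penalty improves on $(d/n)^{1/4}$, whereas squaring the penalty attains the optimum.

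## 1 Introduction

An agency that sets eligibility for a welfare program can be faulted for exceeding its budget. It can also be faulted for spending badly, if another available policy would have done much more good at no greater cost. When benefits and costs are estimated from an experiment, the agency would like protection against both complaints, whatever the data distribution.

Sun (2025) studies Empirical Welfare Maximization (EWM) with estimated costs. She shows that, over rich classes of distributions, no rule can stay within budget and also match the welfare of the best affordable policy. The difficulty is that attainable welfare may jump at the last dollar, and no sample reveals on which side of the budget the jump lies. Her trade-off rule responds by permitting overruns at a penalty.

This leaves the second complaint unexamined. An agency that cannot borrow may be willing to set aside a small reserve, provided the remaining money is spent well. The usual safety margin does not ensure this. A rule that tightens the estimated constraint can still pass over a far better policy that only appears to cost more. I therefore ask how large a reserve is needed to guarantee that no policy is both as cheap as the selected one and substantially better. The answer has three parts.

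First, for bounded scores and any policy class of finite VC-dimension $v$, a reserve $\eta$ limits the welfare forgone to order $\sqrt{v/n}/\eta$. No continuity or convexity is needed, and the selected policy is deterministic. This order cannot be improved for linear eligibility scores in two or more covariates. If net costs can be negative, it cannot be improved for any class with $v\ge\log_2n+24$. Holding both the reserve and the loss below $\epsilon$ then takes a sample of order $v/\epsilon^4$, compared with $v/\epsilon^2$ for EWM without a budget.

Second, the policy class in Sun's Medicaid application behaves differently. It assigns a separate income threshold to each of $d$ household types. With nonnegative cost scores, a sample of order $1/\epsilon^2$ suffices for one threshold. For $d\ge2$ the required sample has order

$$
\frac1{\epsilon^4}+\frac d{\epsilon^3}.
$$

The second threshold is thus expensive, while further thresholds leave the order unchanged until there are about $1/\epsilon$ of them.

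Third, the shape of the penalty matters for this class. The trade-off rule needs a sample of order $d/\epsilon^4$ under the best nonrandom choice of its penalty rate and spending target. Squaring its penalty attains the optimal order.

Section 1.1 reviews related work. Section 2 defines the criterion and states the minimax rates. Sections 3 and 4 study the sample-analog rule and the trade-off rule, and Section 5 concludes. Proofs and auxiliary lemmas are in the Appendix.

### 1.1 Literature review

Manski (2004) evaluates treatment rules by regret, and Kitagawa and Tetenov (2018) show that EWM attains the minimax rate $\sqrt{v/n}$. The setting, the threshold class and the trade-off rule used here come from Sun (2025). She restores uniformity either by allowing overruns or by restricting the distributions, for example to costs bounded away from zero. I keep exact feasibility and all bounded distributions, and lower the benchmark budget by a vanishing amount.

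Neyman–Pearson classification has the same constrained structure. Cannon et al. (2002) and Scott and Nowak (2005) obtain root-$n$ bounds with slack in the constraint, and Kalan and Kpotufe (2024) characterize the distribution-free rates. When the constraint is estimated, these results compare the selected classifier with those satisfying a tighter constraint. They leave out competitors whose cost lies between that tighter level and the cost actually incurred. Including those competitors produces the slower rates below. Rigollet and Tong (2011) obtain exact feasibility through convexification, and Rahimi, Pougkakiotis and Kalogerias (2026) use duality over very rich classes. My results concern fixed classes whose frontier can be far from concave.

In multi-objective learning, Súkeník and Lampert (2022) bound the error of scalarized objectives. They also show that an empirically Pareto-optimal hypothesis need not approximate any truly Pareto-optimal one, the phenomenon behind Example 3.1. Viviano and Bradic (2024) select Pareto-efficient policies through weighted sums. Weighted sums reach only the concave envelope of the frontier, so they cannot in general target a given budget. Requiring exactness in one objective and approximation in another appears in deterministic optimization (Herzel et al., 2021).

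The general upper bound is a short step from Sun's Lemma 4.2, and the exchange between two tolerances resembles that in Ekeland's (1974) variational principle. The main contributions are the matching lower bounds, the rate for group-specific thresholds, and the separation between the two penalties. Quadratic penalties are classical in optimization. The proofs also use Assouad's method (Tsybakov, 2009) and the offset symmetrization of Liang, Rakhlin and Sridharan (2015).

## 2 Theoretical results

### 2.1 Motivation and setup

The policymaker observes $n$ independent draws $(\tau_i^*,C_i^*,X_i)$ from $P$. Here $X_i$ contains an individual's characteristics, and $\tau_i^*$ and $C_i^*$ are conditionally unbiased scores for the benefit and cost of eligibility. A policy $g$ maps characteristics to $\{0,1\}$. Its welfare and budget are

$$
W(g;P)=\mathbb E_P[\tau^*g(X)],\qquad B(g;P)=\mathbb E_P[C^*g(X)],
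$$

with sample analogs $\widehat W_n(g)$ and $\widehat B_n(g)$. I omit $P$ when it is clear. A policy is *feasible* if $B(g)\le k$.

Let $\mathcal P$ contain all distributions with $|\tau^*|\le1$ and $|C^*|\le1$. It allows negative net costs, as in programs that pay for themselves. Let $\mathcal P_+\subset\mathcal P$ impose $C^*\ge0$. After rescaling, inverse propensity scores from an experiment belong to $\mathcal P_+$ if outcomes are bounded, costs are bounded and nonnegative, and the propensity score is known and satisfies strict overlap.

The policy class $\mathcal G$ has VC-dimension $1\le v<\infty$ and contains the null policy $g\equiv0$. I take singletons and the suprema below to be measurable. Two classes receive particular attention.

**Example 2.1 (Linear eligibility scores).** For $X\in\mathbb R^p$, let $\mathcal L_p$ consist of the policies $\mathbf 1\{\beta_0+\beta'x\ge0\}$. Here $v=p+1$.

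**Example 2.2 (Group-specific income thresholds).** Let $X=(\text{income},\text{type})$, with type in $\{1,\dots,d\}$. Let $\mathcal G_d$ consist of the policies $\mathbf 1\{\text{income}\le\beta_{\text{type}}\}$, where $\beta_j\in[-\infty,\infty]$. Here $v=d$. In the Medicaid application, the type is the number of children.

For scores bounded by one, the expected uniform errors of $\widehat W_n$ and $\widehat B_n$ are at most a universal constant times $\sqrt{v/n}$ (Kitagawa and Tetenov, 2018, Lemmas A.1 and A.4). By the bounded differences inequality, there is a universal $K_0$ such that, for $0<\alpha\le1/5$ and every $P\in\mathcal P$, with probability at least $1-\alpha$,

$$
\sup_{g\in\mathcal G}\max\big\{|\widehat W_n(g)-W(g)|,\ |\widehat B_n(g)-B(g)|\big\}\le\Delta:=K_0\sqrt{\frac{v+\log(1/\alpha)}n}. \tag{1}
$$

Throughout the paper,

$$
0<k\le\tfrac18,\qquad 0<\alpha\le\tfrac15,\qquad 0<\eta\le k/8,
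$$

where $\eta$ is a reserve fixed in advance.

### 2.2 Desirable properties for statistical rules

Define the *frontier*

$$
F(b;P)=\sup\{W(g;P):g\in\mathcal G,\ B(g;P)\le b\}.
$$

The *waste* of a policy is $F(B(g))-W(g)$, the welfare that could be gained without spending more. Small waste alone is a weak requirement, since it can be met by spending almost nothing. The following criterion also requires the budget to be used.

**Definition 2.1.** The *regret with reserve $\eta$* is

$$
R_\eta(g;P)=F\big(\max\{B(g;P),k-\eta\};P\big)-W(g;P)
$$

if $g$ is feasible, and $+\infty$ otherwise. The *minimax regret* over $\mathcal Q\subseteq\mathcal P$ is

$$
R_n^*(\eta;\mathcal G,\mathcal Q)=\inf\Big\{\epsilon>0:\text{ some rule }\widehat g\text{ has }\sup_{P\in\mathcal Q}\Pr\nolimits_{P^n}\{R_\eta(\widehat g;P)>\epsilon\}\le\alpha\Big\}.
$$

Rules select a member of $\mathcal G$ and may use auxiliary randomness. ∎

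Thus $R_\eta(g)\le\epsilon$ exactly when $g$ is affordable and within $\epsilon$ of optimal under some budget in $[k-\eta,k]$. In particular, $g$ is feasible and its waste is at most $\epsilon$. The same formula defines regret for any reserve in $[0,k]$, and regret is nonincreasing in the reserve. At zero reserve, it combines Sun's two requirements of feasibility and welfare efficiency.

### 2.3 Minimax rates

The symbol $\asymp$ denotes equality up to positive factors that depend only on $(k,\alpha)$.

**Theorem 2.1.**

*(a) Suppose $\mathcal G=\mathcal L_p$ with $p\ge2$, or $\mathcal G=\mathcal G_d$ with $d\ge2$, or $\mathcal G$ is any class with $v\ge\log_2n+24$. Then*

$$
R_n^*(\eta;\mathcal G,\mathcal P)\asymp\min\Big\{1,\ \frac1\eta\sqrt{\frac vn}\Big\}.
$$

*For $\mathcal L_p$, the same holds over $\mathcal P_+$. The upper bound holds for every class of VC-dimension $v$.*

*(b) For $d\ge2$,*

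$$
R_n^*(\eta;\mathcal G_d,\mathcal P_+)\asymp\min\Big\{1,\ \frac1{\eta\sqrt n}+\sqrt{\frac d{n\eta}}\Big\}.
$$

The lower bounds hold even if benefits and the distribution of $X$ are known. Over $\mathcal P_+$ they use only binary costs, so imperfect take-up is enough to produce them.

For intuition, note that the frontier is monotone and bounded. Somewhere in a window of width $\eta$ its slope is at most of order $1/\eta$, and there a cost error $\Delta$ forfeits welfare of order $\Delta/\eta$. The least favorable distributions make the frontier this steep across the whole window. Section 4.2 explains the improvement in part (b).

**Corollary 2.1.** *Suppose $v/n$ is below a constant depending on $(k,\alpha)$. The smallest common tolerance $\inf\{\eta:R_n^*(\eta)\le\eta\}$ has order $(v/n)^{1/4}$ in the cases of part (a), and order $n^{-1/4}+(d/n)^{1/3}$ in part (b).*

## 3 Sample-analog rule

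For $b\ge0$, let $\widehat g_b$ maximize $\widehat W_n(g)$ subject to $\widehat B_n(g)\le b$, and let $\widehat F_n(b)$ be the maximum. The sample-analog rule is $\widehat g_k$.

### 3.1 Waste under the sample-analog rule

With one threshold and nonnegative costs, the ordering of policies by cost is known. A safety margin then suffices.

**Proposition 3.1.** *Let $\mathcal G=\mathcal G_1$, $P\in\mathcal P_+$ and $2\Delta\le k$. With probability at least $1-\alpha$, $R_{2\Delta}(\widehat g_{k-\Delta};P)\le2\Delta$.*

With two thresholds, the sample can misjudge which policy is cheaper.

**Example 3.1.** There are two equally likely types, each with a single income level. Costs are Bernoulli with mean $2k$, so covering either type costs exactly $k$. The benefit is $1$ for the first type and $1/2$ for the second. The two estimated costs are asymptotically normal and negatively correlated. With limiting probability at least $1/4$, only the second type appears affordable. The sample-analog rule then obtains welfare $1/4$, although the same spending could obtain $1/2$. Lowering the constraint to a fixed $b\in(0,k)$ does not help, because the example can be repeated with mean cost $2b$.

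### 3.2 Modification that limits waste

The remedy is to lower the constraint until the estimated frontier is nearly flat. Fix $\epsilon\in(0,1]$ and put $u_j=k-(2j-1)\Delta$. Define

$$
\widehat\jmath=\min\{j\ge1:\widehat F_n(u_{j-1})-\widehat F_n(u_j)\le\epsilon\},\qquad
\widehat g_{\rm flat}=\widehat g_{u_{\widehat\jmath}},\qquad
\widehat\eta=2(\widehat\jmath-1)\Delta.
$$

**Proposition 3.2.** *Suppose $3\Delta/\epsilon\le k$. Then $\widehat\eta\le2\Delta/\epsilon$. For every $P\in\mathcal P$, on event (1),*

$$
R_{\widehat\eta}(\widehat g_{\rm flat};P)\le\epsilon+2\Delta.
$$

*On the same event, $\widehat\eta=0$ if $F(k+2\Delta)-F(k-2\Delta)\le\epsilon-2\Delta$.*

This rule reports the reserve it needs. Where the frontier is not steep, it meets Sun's original benchmark to within $\epsilon+2\Delta$.

## 4 Trade-off rule

### 4.1 Linear penalty

Sun's trade-off objective subtracts a linear penalty on spending above a target. Moving the target below the budget connects any such penalty to Definition 2.1.

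**Lemma 4.1.** *Let $\psi$ be nondecreasing and zero on $(-\infty,k-\eta]$, and let $V(g)=W(g)-\psi(B(g))$. Every feasible $g$ satisfies $R_\eta(g)\le\sup_{\mathcal G}V-V(g)$.*

**Theorem 4.1.** *Suppose $\Delta\le\eta/2$, and let*

$$
\widehat g_{\rm lin}\in\arg\max_{g\in\mathcal G}\ \widehat W_n(g)-\frac2\eta\big(\widehat B_n(g)-k+\eta\big)_+.
$$

*For every $P\in\mathcal P$, $R_\eta(\widehat g_{\rm lin};P)\le6\Delta/\eta$ with probability at least $1-\alpha$.*

For a fixed class, take $\alpha=1/n$ and $\eta=(\log n/n)^{1/4}$. The rule is then uniformly asymptotically feasible, and its reserve and waste vanish uniformly in probability.

The linear penalty is rate optimal in the cases of Theorem 2.1(a). It cannot exploit the structure in part (b).

**Proposition 4.1.** *There is $c>0$, depending only on $k$, with the following property. Let $d\ge2$ and $\sqrt{d/n}\le\eta\le c$. Let $\lambda\in[0,\infty)$ and $u\in\mathbb R$ be nonrandom, possibly depending on $(n,d,k,\eta)$. If $\widehat g$ maximizes $\widehat W_n(g)-\lambda(\widehat B_n(g)-u)_+$ over $\mathcal G_d$, then for some $P\in\mathcal P_+$,*

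$$
\Pr\nolimits_{P^n}\Big\{R_\eta(\widehat g;P)\ge\frac c\eta\sqrt{\frac dn}\Big\}\ge\frac14.
$$

Since regret is nonincreasing in the reserve, the common tolerance of any such rule is at least of order $(d/n)^{1/4}$ when $d/n$ is small. The cause is a winner's curse. A policy assembled from many types that look cheap has hidden costs, which escape the penalty. A better and no more expensive policy, whose cost is estimated accurately, is charged at the full rate.

### 4.2 Squared penalty

Consider $\mathcal G_d$ and $\mathcal P_+$. Set

$$
s=\frac\eta2,\qquad
\psi(b)=\frac{(b-k+\eta)_+^2}{s^2},\qquad
\sigma^2=\frac{48}{\alpha n},\qquad
\epsilon_n=\sigma\Big(\frac1s+\sqrt{\frac ds}\Big). \tag{2}
$$

Let $b_j(g)=\mathbb E_P[C^*g(X)\mathbf 1\{\text{type}=j\}]$ be spending on type $j$. Write $\mathbf b(g)$ for the vector of these amounts and $\widehat{\mathbf b}(g)$ for its sample analog. For $\mathbf b\in\mathbb R_+^d$, define the margin

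$$
\rho(\mathbf b)=\epsilon_n\min_{J\subseteq\{1,\dots,d\}}\Big\{s\big(1+\sqrt{|J|}\big)+\sum_{j\notin J}b_j\Big\}.
$$

It is nondecreasing in each coordinate and can be computed by sorting.

**Theorem 4.2.** *Suppose $\epsilon_n\le1$. For every $P\in\mathcal P_+$, the following hold with probability at least $1-\alpha$.*

*(a) Every maximizer over $\mathcal G_d$ of $\widehat W_n(g)-\psi\big(\widehat B_n(g)+\rho(\widehat{\mathbf b}(g))\big)$ has $R_\eta\le200\epsilon_n$.*

*(b) If $s^3\ge d\sigma^2$, the margin can be omitted. Every*

$$
\widehat g_{\rm sq}\in\arg\max_{g\in\mathcal G_d}\ \widehat W_n(g)-\Big[\frac2\eta\big(\widehat B_n(g)-k+\eta\big)_+\Big]^2
$$

*has $R_\eta\le114\epsilon_n$.*

The rule in part (b) is the rule of Theorem 4.1 with its penalty squared. Its condition holds when $\eta$ is a large enough multiple of $n^{-1/4}+(d/n)^{1/3}$, so it attains the rate in Corollary 2.1.

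To see why the square works, suppose the selected policy exceeds its target by $xs$ and pays the penalty $x^2$. Any type that costs at least $xs$ must contribute welfare of at least $x^2$, or it would have been dropped. There are therefore at most $1/x^2$ such types, and their combined cost error has order $1/(x\sqrt n)$. The slope of the penalty is $2x/s$. The product has order $1/(\eta\sqrt n)$, whatever the values of $x$ and $d$. The smaller types account for the second term in the rate.

## 5 Conclusion

With bounded scores and a VC class, an agency can stay within budget and spend almost optimally, provided it is judged against a slightly smaller budget. I determine the order of the necessary reserve for linear scores and for group-specific income thresholds. For thresholds with nonnegative costs, a squared penalty removes the number of groups from the fourth-root term.

The constants are not optimized, and the results are rate statements that do not supply practical tuning values. I also do not cover scores with estimated nuisance functions. Doubly robust cost scores can be negative even when costs are not, so extending Theorem 4.2 to them requires a further argument.

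## A Proofs of theorems

**Proof of Theorem 2.1.** The null policy has regret at most one. The upper bounds follow from Theorems 4.1 and 4.2(a), using the null policy when $\Delta>\eta/2$ or $\epsilon_n>1$, respectively.

For the lower bounds I apply Lemma B.1. It requires a family $P_\theta$ and a guess $\theta^g$ attached to each policy. Write $H$ for the fraction of coordinates in which $\theta^g$ and $\theta$ differ. Infeasible policies have infinite regret, so consider a feasible $g$ and put

$$
b_0=k-2\eta,\qquad \Lambda=\frac1{8\eta},\qquad b=\max\{B(g),k-\eta\}\in[b_0+\eta,\ b_0+2\eta].
$$

"Take-up $q$" means that $C^*$ is conditionally Bernoulli with mean $q$. A *ramp* is a subpopulation with mass $1/4$, benefit $1$ and take-up $8\eta$. It costs $2\eta$ in total, and every part of it yields welfare $\Lambda$ per unit of cost. I use the bound

$$
\mathrm{KL}(\mathrm{Ber}(q),\mathrm{Ber}(q'))\le\frac{(q-q')^2}{q'(1-q')}.
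$$

*Step 1: linear scores over $\mathcal P_+$.* Let $m=p-1$ and $h=\min\{\eta,\sqrt{km/n}/14\}$. Let $e_j$ be the coordinate vectors. For $\theta\in\{-1,1\}^m$, the population consists of:

- the origin, with mass $1/4$, benefit $1$ and zero cost;
- a ramp spread uniformly on $\{te_p:0<t\le1\}$;
- the points $\pm e_j$ for $j\le m$, each with mass $1/(4m)$ and zero benefit. Take-up is $4b_0$ at $\theta_je_j$ and $4(b_0+h)$ at $-\theta_je_j$.

Both of the last take-up rates lie in $[3k,1/2]$. Changing one coordinate of $\theta$ therefore gives $\mathrm{KL}\le6h^2/(km)\le1/(32n)$.

The policy $\mathbf 1\{1+2\sum_{j\le m}\theta_jx_j-x_p/t\ge0\}$ covers the origin, only the cheaper point of each pair, and the ramp up to $t$. Hence

$$
F(b)\ge\tfrac14+\Lambda(b-b_0). \tag{3}
$$

Set $\theta_j^g=1$ if $g$ covers $e_j$, and $\theta_j^g=-1$ otherwise. A half-space containing the origin contains at least one point of each pair, and so contains every $\theta_j^ge_j$. It spends at least $b_0+hH$ on the pairs. Thus

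$$
W(g)\le\tfrac14+\Lambda(B(g)-b_0-hH),
$$

and $R_\eta(g)\ge\Lambda hH$. A policy that omits the origin has $W(g)\le1/4$, so its regret is at least $\Lambda\eta\ge\Lambda hH$. Lemma B.1 gives $R_n^*\ge h/(64\eta)$. Since $m\ge v/3$, this is the claimed order.

*Step 2: two thresholds over $\mathcal P_+$.* Take $m=1$ and $h$ as above. Each of types 1 and 2 has an atom of mass $1/4$ and benefit $1$ at income zero, followed by a ramp uniform on $(0,1]$. One atom has take-up $4b_0$ and the other $4(b_0+h)$. Let $\theta=1$ if type 1 has the cheaper atom, and $\theta=-1$ otherwise. The divergence bound and (3) hold as before.

Set $\theta^g=1$ if $g$ covers the first atom, and $\theta^g=-1$ otherwise. Since $2b_0>k$, a feasible policy covers at most one atom. If $\theta^g\ne\theta$, then $g$ omits the cheaper atom. Its welfare is either zero or $1/4+\Lambda(B(g)-b_0-h)$, so $R_\eta(g)\ge\Lambda h$. By Lemma B.1, every rule has

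$$
R_\eta\ge\frac1{64}\min\Big\{1,\frac{\sqrt k}{14\eta\sqrt n}\Big\} \tag{4}
$$

with probability at least $1/4$ under one of the two distributions.

*Step 3: many thresholds.* Let $m=d-1$, let every benefit equal $1$, and fix $0<\gamma\le1/36$. Type $d$ has an atom at income zero, called the anchor, with mass $5/8$ and take-up $8b_0/5$. It is followed by a ramp uniform on $(0,1]$. Each type $j\le m$ is an atom with mass $1/(8m)$ and conditional mean cost $8\eta(1+\gamma\theta_j)$.

A policy covering the anchor, a set $S$ of the small atoms, and any part of the ramp has

$$
W(g)=\frac58+\Lambda(B(g)-b_0)-\frac\gamma{8m}\sum_{j\in S}\theta_j.
$$

Let $S^*=\{j:\theta_j=-1\}$. The anchor and $S^*$ together cost between $b_0$ and $b_0+\eta$, so the ramp can bring spending to exactly $b$. Therefore

$$
F(b)\ge\frac58+\Lambda(b-b_0)+\frac{\gamma|S^*|}{8m}. \tag{5}
$$

Set $\theta_j^g=-1$ if $g$ covers atom $j$, and $\theta_j^g=1$ otherwise. If $g$ covers the anchor, then

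$$
R_\eta(g)\ge\frac{\gamma|S\triangle S^*|}{8m}=\frac{\gamma H}8.
$$

Otherwise $W(g)\le3/8$ and $R_\eta(g)\ge1/4\ge\gamma H/8$. Lemma B.1 gives $R_n^*\ge\gamma/64$ once its divergence condition holds. There are two cases.

- Over $\mathcal P_+$, give the small atoms Bernoulli costs. Neighboring distributions have $\mathrm{KL}\le16\eta\gamma^2/m$, so $\gamma=\frac1{36}\min\{1,\sqrt{m/(n\eta)}\}$ is allowed. Together with (4), this proves part (b).
- Over $\mathcal P$, give the small atoms costs in $\{-1,1\}$. Then $\mathrm{KL}\le40\eta^2\gamma^2/m$, so $\gamma=\frac1{36}\min\{1,\sqrt{m/n}/\eta\}$ is allowed. This proves part (a) for $\mathcal G_d$.

*Step 4: arbitrary classes over $\mathcal P$.* Take $v$ shattered points, and let $L=\lfloor v/2\rfloor$ and $m=v-1-L\ge v/3$. Repeat the second case of Step 3, using one point as the anchor and $m$ points as the small atoms. Put the ramp on the remaining $L$ points, with masses

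$$
\tfrac14\big(2^{-1},2^{-2},\dots,2^{-(L-1)},2^{-(L-1)}\big).
$$

Its subsets realize every multiple of $2^{-L-1}$ in $[0,1/4]$. Rounding down therefore reduces the right side of (5) by at most $2^{-L-1}$. Since $\gamma\ge1/(36\sqrt n)$ and $v\ge\log_2n+24$, this loss is at most $\gamma/64$. Thus $R_\eta(g)\ge(\gamma/8)(H-1/8)$, and Lemma B.1 applies again. ∎

**Proof of Corollary 2.1.** In part (a), $\sqrt{v/n}/\eta$ is at most a constant times $\eta$ exactly when $\eta^4$ is at least a constant times $v/n$. In part (b), the two terms require $\eta^4$ to be at least of order $1/n$ and $\eta^3$ at least of order $d/n$. When $v/n$ is small, these solutions lie below $k/8$, and truncation at one affects only the constants. ∎

**Proof of Proposition 3.1.** Consider the income intervals $(t,t']$ with zero population cost. Their union is a countable union of such intervals, so it too has zero cost. Almost surely it contains no observation with $C_i^*>0$. Work on this event and on (1).

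Write $\widehat g=\widehat g_{k-\Delta}$, which is feasible. Let $B(g)\le\max\{B(\widehat g),k-2\Delta\}$. I claim that $\widehat B_n(g)\le k-\Delta$. This is immediate if $B(g)\le k-2\Delta$ or if $g$ has a lower threshold than $\widehat g$. In the remaining case, the interval between the two thresholds has zero population cost, so $\widehat B_n(g)=\widehat B_n(\widehat g)$. Hence $\widehat W_n(g)\le\widehat W_n(\widehat g)$, and $W(g)\le W(\widehat g)+2\Delta$. ∎

**Proof of Proposition 3.2.** For $j\le\lceil1/\epsilon\rceil$ we have $u_j\ge0$, so $\widehat F_n(u_j)\in[0,1]$. The first $\lceil1/\epsilon\rceil$ decrements cannot all exceed $\epsilon$. Hence $\widehat\jmath\le\lceil1/\epsilon\rceil$ and $\widehat\eta\le2\Delta/\epsilon$.

On (1), $B(\widehat g_{\rm flat})\le u_{\widehat\jmath}+\Delta=k-\widehat\eta$. Any $g$ with $B(g)\le k-\widehat\eta$ has $\widehat B_n(g)\le u_{\widehat\jmath-1}$. Therefore

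$$
W(g)\le\widehat F_n(u_{\widehat\jmath-1})+\Delta\le\widehat F_n(u_{\widehat\jmath})+\epsilon+\Delta\le W(\widehat g_{\rm flat})+\epsilon+2\Delta.
$$

Finally, (1) gives $\widehat F_n(u_0)\le F(k+2\Delta)+\Delta$ and $\widehat F_n(u_1)\ge F(k-2\Delta)-\Delta$. The stated condition thus implies $\widehat\jmath=1$. ∎

**Proof of Lemma 4.1.** If $B(g')\le\max\{B(g),k-\eta\}$, then $\psi(B(g'))\le\psi(B(g))$. Hence $W(g')-W(g)\le V(g')-V(g)$. Take the supremum over such $g'$. ∎

**Proof of Theorem 4.1.** The null policy has sample objective zero, and $\widehat W_n\le1$. The sample penalty at $\widehat g_{\rm lin}$ is therefore at most one, which gives $\widehat B_n(\widehat g_{\rm lin})\le k-\eta/2$. On (1) the policy is feasible, and the sample and population objectives differ uniformly by at most $(1+2/\eta)\Delta$. Lemma 4.1 gives $R_\eta\le2(1+2/\eta)\Delta\le6\Delta/\eta$. ∎

**Proof of Proposition 4.1.** Put $\delta=\sqrt{d/n}$, and write $\widehat V$ for the rule's objective. By (1), there is a universal $K$ such that both uniform errors are at most $K\delta$ with probability at least $0.9$. Set $q=\min\{k,(120K)^{-2}\}$.

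I first choose $d_0$ large and then $c<1/2$ small, both depending only on $k$. For $d<d_0$, the claim follows from (4). Assume from now on that $d\ge d_0\ge12$.

*Step 1: restrictions on the tuning.* We may assume $u\ge0$, because with nonnegative costs a negative target gives the same maximizers as $u=0$. Consider distributions concentrated at one point, for which sample and population coincide.

If $(\tau^*,C^*)=(1/2,k-\eta)$, denying eligibility has regret $1/2$. The claim thus holds unless $\lambda(k-\eta-u)_+\le1/2$. If $(\tau^*,C^*)=(1,b)$ with $k<b\le1$, granting eligibility is infeasible. Letting $b\downarrow k$, the claim holds unless $\lambda(k-u)_+\ge1$. These two inequalities imply

$$
\lambda\ge\frac1{2\eta},\qquad k-2\eta\le u<k.
$$

For small $c$, it follows that $\lambda\ge2/q$.

*Step 2: the distribution.* Let

$$
m=\Big\lfloor\frac{d-3}2\Big\rfloor\ge\frac d3,\qquad \zeta=\frac{\sqrt q\,\delta}{60},\qquad z=\frac\zeta{8\eta}\le\frac1{480}.
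$$

Choose $c$ small enough that $z\ge8K\delta/q$, $2\zeta\le q/16$ and $nq/(8m)\ge1$. Use the following $2m+3$ types, all with Bernoulli costs:

- $m$ pairs of atoms, each atom having mass $1/(16m)$, benefit $1$ and take-up $q$;
- a type with uniform income, mass $1/16$, benefit $1$ and take-up $q$;
- an anchor atom with mass $1/4$, benefit $1$ and total cost $u-q/16$;
- a rival atom with mass $9/16$, total welfare $5/16+z$ and total cost $u+\zeta$.

Call a policy *ordinary* if it omits the rival. The anchor has take-up at least $q$, so ordinary policies satisfy $W\le B/q$. Those without the anchor have $W\le3/16$. Those with the anchor have

$$
W=\frac5{16}+\frac{B-u}q. \tag{6}
$$

*Step 3: a policy with hidden cost.* Let $g_1$ cover the anchor, the member of each pair with fewer sampled enrollees, and the initial segment of the continuous type that costs $2\zeta$. Then $B(g_1)=u+2\zeta$.

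The difference $M$ between the enrollee counts in a pair is a sum of independent symmetric variables in $\{-1,0,1\}$. It has variance $\nu=nq/(8m)\ge1$ and fourth moment at most $3\nu^2+\nu\le4\nu^2$. Hölder's inequality gives $\mathbb E|M|\ge\sqrt\nu/2$. Consequently,

$$
\mathbb E\widehat B_n(g_1)=u+2\zeta-\frac m{2n}\mathbb E|M|\le u-\zeta.
$$

Changing one observation changes $\widehat B_n(g_1)$ by at most $1/n$, including the effect of reselecting $g_1$. Also, $n\zeta^2=qd/3600$. For large $d_0$, the bounded differences inequality shows that each of

$$
\widehat B_n(g_1)\le u,\qquad \widehat B_n(\text{rival})\ge u+\zeta/2
$$

holds with probability at least $0.9$. With probability at least $0.7$, both hold and the uniform errors are at most $K\delta$. Work on this event. Since $\zeta/q\ge2K\delta$,

$$
\widehat V(\widehat g)\ge\widehat V(g_1)\ge\frac5{16}+\frac{2\zeta}q-K\delta\ge\frac5{16}+\frac\zeta q+K\delta. \tag{7}
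$$

*Step 4: the rival is rejected.* A policy consisting of the rival and an ordinary policy $g'$ has objective at most

$$
\frac5{16}+z+\frac{\widehat B_n(g')+K\delta}q+K\delta-\lambda\Big(\frac\zeta2+\widehat B_n(g')\Big)
\le\frac5{16}-z+\frac{2K\delta}q<\frac5{16}.
$$

Thus $\widehat g$ is ordinary. By (7), $W(\widehat g)\ge5/16+\zeta/q$. It therefore covers the anchor, and (6) gives $B(\widehat g)\ge u+\zeta$. The rival alone costs no more than $\widehat g$.

Write $y=B(\widehat g)-u$. From (6) and (7),

$$
0\le y/q+K\delta-\lambda(y-K\delta).
$$

Since $\lambda\ge2/q$, this implies $y\le4K\delta$. Comparing $\widehat g$ with the rival gives

$$
R_\eta(\widehat g)\ge z-\frac{4K\delta}q\ge\frac z2=\frac{\sqrt q\,\delta}{960\eta}.\qquad∎
$$

**Proof of Theorem 4.2.** Work on the event of Lemma B.2. Write $V=W-\psi(B)$ and $\widehat V=\widehat W_n-\psi(\widehat B_n)$.

For any $g$, apply Lemma B.4 under $P$ to obtain $g'$. Then

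$$
\widehat V(g')\ge W(g')-\epsilon_n-\psi\big(B(g')+\rho(\mathbf b(g'))\big)\ge V(g)-100\epsilon_n.
$$

Hence

$$
\max\widehat V\ge\sup V-100\epsilon_n. \tag{8}
$$

*(a)* Let $\widehat g$ be a maximizer. The null policy has objective zero because $\rho(\mathbf 0)=\epsilon_ns\le k-\eta$. The penalty at $\widehat g$ is thus at most one, and

$$
B(\widehat g)\le\widehat B_n(\widehat g)+\rho(\widehat{\mathbf b}(\widehat g))\le k-\eta+s<k.
$$

Applying Lemma B.4 under the empirical distribution gives

$$
V(\widehat g)\ge\widehat W_n(\widehat g)-\psi\big(\widehat B_n(\widehat g)+\rho(\widehat{\mathbf b}(\widehat g))\big)-\epsilon_n\ge\max\widehat V-100\epsilon_n.
$$

The result follows from (8) and Lemma 4.1.

*(b)* Write $\widehat g=\widehat g_{\rm sq}$, and put

$$
x=\frac{(\widehat B_n(\widehat g)-k+\eta)_+}s,\qquad e=\frac{|\widehat B_n(\widehat g)-B(\widehat g)|}s.
$$

Comparison with the null policy gives $x\le1$. The condition $s^3\ge d\sigma^2$ gives

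$$
e^2\le d\sigma^2/s^2\le\sigma\sqrt{d/s}\le\epsilon_n\le1.
$$

Therefore $B(\widehat g)\le k-\eta+2s=k$.

If $x>0$, apply Lemma B.3 to $\widehat{\mathbf b}(\widehat g)$ with $y=x$. Dropping any one of the $N$ blocks eliminates the sample penalty. By optimality, each block contributes sample welfare of at least $x^2$. The absolute welfare contributions of the types sum to at most one, so $Nx^2\le1$. It follows that

$$
e\le3\epsilon_n(1/x+Nx)\le6\epsilon_n/x.
$$

Thus $xe\le6\epsilon_n$, which also holds when $x=0$. Now $\psi(B(\widehat g))\le(x+e)^2\le x^2+13\epsilon_n$, and so $V(\widehat g)\ge\max\widehat V-14\epsilon_n$. Apply (8) and Lemma 4.1. ∎

## B Auxiliary lemmas

### B.1 A testing bound

The first lemma is Assouad's argument, stated in probability.

**Lemma B.1.** *Let $\{P_\theta:\theta\in\{-1,1\}^m\}\subseteq\mathcal Q$ satisfy $n\,\mathrm{KL}(P_\theta,P_{\theta'})\le1/32$ whenever $\theta$ and $\theta'$ differ in one coordinate. Suppose that for some $\epsilon_0>0$ and some map $g\mapsto\theta^g\in\{-1,1\}^m$,*

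$$
R_\eta(g;P_\theta)\ge\epsilon_0\big(H(\theta^g,\theta)-1/8\big)\quad\text{for all }g,\theta,
$$

*where $H$ is the fraction of differing coordinates. Then every rule has $R_\eta\ge\epsilon_0/8$ with probability at least $1/4$ under some $P_\theta$. In particular, $R_n^*(\eta;\mathcal G,\mathcal Q)\ge\epsilon_0/8$.*

**Proof.** By Pinsker's inequality, neighboring sample distributions are within $1/8$ in total variation. Under a uniform prior, each coordinate is guessed incorrectly with probability at least $7/16$. Hence

$$
\tfrac7{16}\le\mathbb EH\le\tfrac14+\tfrac34\Pr\{H\ge\tfrac14\}.
$$

So $\Pr\{H\ge1/4\}\ge1/4$ under the prior, and therefore under some $P_\theta$. The last claim uses $\alpha<1/4$. ∎

### B.2 Lemmas for group-specific thresholds

These lemmas use the notation of (2) and assume $\epsilon_n\le1$.

**Lemma B.2.** *For $P\in\mathcal P_+$, with probability at least $1-\alpha$, every $g\in\mathcal G_d$ satisfies*

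$$
|\widehat W_n(g)-W(g)|\le\epsilon_n,\qquad
|\widehat B_n(g)-B(g)|\le\min\big\{\sigma\sqrt d,\ \rho(\mathbf b(g)),\ \rho(\widehat{\mathbf b}(g))\big\}.
$$

**Proof.** Let $D_j=\sup_g|\widehat b_j(g)-b_j(g)|$, and let $\pi_j$ be the probability of type $j$. Symmetrize with independent random signs $\xi_i$. Conditional on the data, ordering the observations of type $j$ by income turns the symmetrized process into partial sums of a martingale. Symmetrization and Doob's $L^2$ inequality each contribute a factor of four, so $\mathbb ED_j^2\le16\pi_j/n$. By Markov's inequality, except with probability $\alpha/3$,

$$
\sum_jD_j^2\le\sigma^2\le\epsilon_n^2s^2. \tag{9}
$$

By Cauchy–Schwarz, the cost error is then at most $\sigma\sqrt d$. The same argument bounds the welfare error by $\sigma\sqrt d\le\epsilon_n$, except with probability $\alpha/3$.

Next put $a=\epsilon_n/4$ and

$$
Z_j=\sup_g\big\{|\widehat b_j(g)-b_j(g)|-a(\widehat b_j(g)+b_j(g))\big\}\ge0.
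$$

Replace $b_j$ by its analog in an independent sample, using Jensen's inequality. Randomly swapping observations between the two samples leaves the subtracted term unchanged. The triangle inequality then gives

$$
\mathbb EZ_j\le\frac2n\,\mathbb E\max_{l\ge0}\Big\{\Big|\sum_{i\le l}\xi_ic_i\Big|-a\sum_{i\le l}c_i\Big\},
$$

where $c_i\in[0,1]$ are the costs of type $j$ in order of income.

Since $\cosh(2ac_i)\le e^{2a^2c_i}$, each of the two processes $\exp\{2a\sum_{i\le l}(\pm\xi_ic_i-ac_i)\}$ is a supermartingale given the data. By the maximal inequality, each of the two corresponding maxima exceeds $t$ with probability at most $e^{-2at}$, and so has mean at most $1/(2a)$. Hence $\mathbb EZ_j\le8/(\epsilon_nn)$. Except with probability $\alpha/3$,

$$
2\sum_jZ_j\le d\sigma^2/\epsilon_n\le\epsilon_ns. \tag{10}
$$

The identity $\widehat b_j+b_j=2\min\{\widehat b_j,b_j\}+|\widehat b_j-b_j|$ and the bound $a\le1/4$ yield

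$$
|\widehat b_j-b_j|\le\epsilon_n\min\{\widehat b_j,b_j\}+2Z_j.
$$

For any $J$, use (9) and Cauchy–Schwarz on $J$. Outside $J$, use the last display and (10). This gives

$$
|\widehat B_n-B|\le\epsilon_ns\sqrt{|J|}+\epsilon_n\sum_{j\notin J}\min\{\widehat b_j,b_j\}+\epsilon_ns.
$$

Minimizing over $J$ completes the proof. ∎

**Lemma B.3.** *For $\mathbf b\in\mathbb R_+^d$ and $y\in(0,1]$, there are $N\ge0$ disjoint blocks of types, each with total cost at least $ys$, such that $\rho(\mathbf b)\le3\epsilon_ns(1/y+Ny)$.*

**Proof.** Let $J=\{j:b_j\ge ys\}$, and make each member of $J$ a block. Group the other types greedily into blocks with cost in $[ys,2ys)$, leaving a remainder with cost below $ys$. Then

$$
\rho(\mathbf b)\le\epsilon_ns\big(1+\sqrt N+2Ny+y\big).
$$

Use $1+y\le2/y$ and $\sqrt N\le(Ny+1/y)/2$. ∎

The last lemma shows that any policy can pay for its margin, if necessary by dropping some types.

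**Lemma B.4.** *Under any distribution in $\mathcal P_+$, including an empirical distribution, every $g\in\mathcal G_d$ admits a $g'\in\mathcal G_d$ with*

$$
W(g')-\psi\big(B(g')+\rho(\mathbf b(g'))\big)\ge W(g)-\psi(B(g))-99\epsilon_n.
$$

**Proof.** Put $x=(B(g)-k+\eta)_+/s$. The left side is zero at the null policy, which therefore suffices if $x>1$. Otherwise let $y=\max\{x,\sqrt{\epsilon_n}\}\le1$, and take the blocks of Lemma B.3 for $\mathbf b(g)$.

If $N\le2/y^2$, then $\rho(\mathbf b(g))\le9\epsilon_ns/y$. Take $g'=g$. Its penalty is at most

$$
(x+9\epsilon_n/y)^2\le x^2+18\epsilon_n+81\epsilon_n.
$$

If $N>2/y^2$, then $\rho(\mathbf b(g))\le5\epsilon_nNys$. Let $r=1+\lceil5\epsilon_nN\rceil$, so that

$$
r/N\le2/N+5\epsilon_n\le x^2+6\epsilon_n.
$$

If $r>N$, this gives $W(g)\le1<x^2+6\epsilon_n$, and the null policy suffices.

Otherwise obtain $g'$ by dropping the $r$ blocks with the lowest welfare, that is, by setting their thresholds to $-\infty$. The blocks have total welfare at most one, so welfare falls by at most $r/N\le x^2+6\epsilon_n$. Cost falls by at least $rys\ge xs+\rho(\mathbf b(g))$. Since $\rho$ is monotone, $B(g')+\rho(\mathbf b(g'))\le k-\eta$. The penalty on $g'$ is zero, and the inequality follows. ∎
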